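\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fN}{\mathcal{N}}
\newcommand{\fV}{\mathcal{V}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fI}{\mathcal{I}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\oP}{o_{\PP}(1)}
\newcommand{\tp}{{\mathsf{T}}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vh}{\bm{h}}
\newcommand{\LoopmuP}{Loop-$\mu$P}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
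\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}

\title{\LoopmuP{} without Limiting Operators:\\
A Short Proof of the Scaling Classification for Looped Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A looped Transformer runs one stack of $L$ layers $N$ times, and its residual branches must be rescaled as $N$ and $L$ grow.
\citet{wang2026loop} classified the possible scalings for linear networks trained with SGD.
For one shared block, stability and nontriviality force the multiplier $1/N$ and a learning rate that does not depend on $N$.
For a stack, feature diversity selects the multiplier $1/(N\sqrt L)$, a choice they call \LoopmuP.
However, their proof builds successive width, depth, and loop limits of the dynamics in Fock space, and it uses oscillatory integrals to show that trained features do not vanish.
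We prove the same classification by estimates on the finite network, without constructing any limiting dynamics.
We reduce nonvanishing to a statement about one vector, which follows from a damped scalar recursion.
We then show that the stack stays within $O(1/N)$ of a single looped matrix and read off its depthwise features from a Gaussian bridge.
The proof covers all real exponents, every fixed block depth, and every finite training horizon.
\end{abstract}

\section{Introduction}

Looped Transformers gain depth by running the same layers repeatedly~\citep{dehghani2019universal,geiping2025scaling}.
Because the repetitions share weights, the scaling rules for ordinary depth do not apply to them.
\citet{wang2026loop} found the rule that does.
Their main theorem, proved for linear networks under SGD, determines which power-law scalings are stable and which ones learn.
It also shows that at the selected scaling the features stay of order one, move during training, and vary along the network at definite rates.

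However, the proof is long, mainly because of its lower bounds.
These must hold after any finite sequence of gradient steps, of any size and sign, so training is not a small perturbation of the initialization.
To obtain them, \citet{wang2026loop} pass to operators on Fock space and then to a continuum of layers and loops.
They exclude cancellation by an oscillatory-integral analysis of an unbounded functional on that space.
We show that these constructions can be avoided.

For a single block, our argument rests on two observations.
First, the trained branch matrix $B_t$ commutes with the loop map $I+aB_t/N$.
The lower bounds on all preactivations and loop increments therefore follow from one lower bound on $\norm{B_tu}$, where $u$ is the input vector.
Second, we test $B_tu$ against a functional under which the first matrix of the branch acts as a large negative number $-\tau$ and the other matrices act as $1$.
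The tested state then decays within about $N/\tau$ loops.
A gradient averages over all $N$ loops, so training changes the tested value of $B_tu$ by an amount that is bounded independently of $\tau$.
It therefore cannot cancel the initial value $-\tau$.

Furthermore, the stack needs no depth limit of its own.
The normalized sum of its initial layers is again a Gaussian matrix, and the trained stack follows the network that loops this one matrix.
What remains of the layers after their average is removed is independent of that network.
This remainder produces the order-one preactivations and the square-root increments across depth.

Together, these steps prove the theorem from matrix inequalities and two short lemmas on Gaussian matrices.
The only result we quote beyond elementary probability is the standard net bound for the operator norm.

\section{Related Work}

\paragraph{Scaling of deep and looped networks.}
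The classification of parameterizations by stability and feature learning comes from \citet{yang2021tensor}.
\citet{yang2024tensor} extend it to depth and introduce feature diversity, and \citet{bordelon2024depthwise} study the same depth scaling through its limiting dynamics.
For looped models, \citet{li2026deeploop} give a first-order perturbation bound for post-normalized blocks, and \citet{xu2026loop} use the factor $1/N$ in a recipe for hyperparameter transfer.
The only earlier proof of the loop classification that we know is that of \citet{wang2026loop}.

\paragraph{The original proof.}
The theorem, its definitions, and its three scales are due to \citet{wang2026loop}.
We also keep several of their ideas, and we prove each one where we use it.
These are the scalar controls, the rotation argument for coordinates, the induction for upper bounds, and the linearity and positivity of the first step.
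The idea of replacing matrices by scalars, with the recursion that defines our functional $\Phi$, is theirs as well.
They give every matrix the same complex value and then track a different power of it for each prefix of the branch, integrating by parts twice.
They also observe that the limiting stack has single-matrix dynamics.
What we add is the reduction to one vector, the real values $(-\tau,1,\dots,1)$, a bounded version of $\Phi$ at finite width, and the comparison of the stack with one matrix before any limit is taken.

\paragraph{Wide linear networks and random matrices.}
The vectors in Lemma~\ref{lem:words} are a finite-width form of the Fock basis from free probability~\citep{voiculescu1991limit}.
\citet{chizat2022infinite} construct a related basis for untied linear networks by the method of moments, whereas we use Gaussian conditioning~\citep{bayati2011dynamics,bolthausen2014iterative}.
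Operator-norm estimates for products of Gaussian residual layers appear in \citet{marion2024deep} and in \citet{zhang2026commute}, who also prove that the width and depth limits of untied linear networks commute during training.
Our weighted norm follows the exponential-weight method of \citet{combes1973asymptotic}.
The decay it gives is familiar from Krylov approximation of the matrix exponential~\citep{hochbruck1997krylov}.

\section{Loop Scaling with Shared Residual Blocks}

\subsection{Setup}

\paragraph{Model.}
We write the linear models of \citet{wang2026loop} in one notation.
A network of width $n$ has $L$ residual blocks, each containing $k$ matrices, and runs through them $N$ times.
Block $l$ in loop $r$ occupies position $p=(r-1)L+l$, and the last position is $P=NL$.
On a scalar input $\zeta$ at training step $t$, we set $\vx_t^0=U\zeta$ and
\[
    \vh_t^{p,j}=W_t^{l,j}\cdots W_t^{l,1}\vx_t^{p-1}\quad(1\le j\le k),\qquad
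    \vx_t^p=\vx_t^{p-1}+c\,\vh_t^{p,k},\qquad
    f_t(\zeta)=V^\tp\vx_t^P.
\]
The branch multiplier is $c=aN^{-\alpha_N}L^{-\alpha_L}$ with $a>0$.
We consider two cases.
The \emph{block model} has $L=1$ and any fixed $k\ge1$.
The \emph{stack model} has $k=1$ and $L\to\infty$.
We omit the index $l$ or $j$ when it takes only one value.

\paragraph{Initialization and limits.}
All initial entries are independent, with laws $\fN(0,1)$ in $U$, $\fN(0,n^{-2})$ in $V$, and $\fN(0,n^{-1})$ in each $W_0^{l,j}$.
The \emph{ordered limit} sends first $n$, then $L$ (in the stack model), and then $N$ to infinity.
A random quantity $Z$ is $\bigO(1)$ if
\[
    \lim_{\Lambda\to\infty}\ \limsup_N\,\limsup_L\,\limsup_n\ \sup\ \PP(|Z|>\Lambda)=0,
\]
where the supremum runs over the positions under consideration and, for vectors, over coordinates.
It is $\Omega(1)$ if $1/Z$ is $\bigO(1)$, and $\Theta(1)$ if both hold.
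When $Z$ depends on a small parameter $\varepsilon$, we take $\limsup_{\varepsilon\downarrow0}$ after the ordered limit and before $\Lambda\to\infty$.

\paragraph{Training.}
A \emph{routine} specifies a horizon $T$, a rate $\eta>0$, and, for each $t<T$, a finite batch $(\xi_{t,i})_i$ and a differentiable loss $\ell_t$ of the batch outputs.
None of these depends on $n$, $L$, or $N$.
The vectors $U$ and $V$ are frozen, and the matrices follow
\begin{equation}\label{eq:sgd}
    W_{t+1}^{l,j}=W_t^{l,j}-\eta N^{\alpha_N-1-\gamma_N}L^{\alpha_L-\gamma_L}\,\nabla_{W^{l,j}}\ell_t .
\end{equation}
A \emph{parameterization} is a choice of the real exponents $(\alpha_N,\alpha_L;\gamma_N,\gamma_L)$.
Since $f_t$ is linear in $\zeta$, the data enter only through the \emph{controls} $d_t=\eta\sum_i\xi_{t,i}\,\partial_i\ell_t$.
Like \citet{wang2026loop}, we consider routines with tight controls, $d_t=\bigO(1)$.
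For continuously differentiable losses this is automatic wherever we use it (Remark~\ref{rem:controls}).

\subsection{Desiderata for hyperparameter transfer}

Let $\Delta F_t=F_{t+1}-F_t$.
We state the requirements at one fixed input $\zeta\ne0$.
By linearity, this is equivalent to stating them on every finite batch of nonzero inputs.

\begin{definition}[Stability and nontriviality]
A parameterization is \emph{stable at initialization} if $\vx_0^p$, $\vh_0^{p,j}$, and $f_0$ are $\bigO(1)$.
It is \emph{stable during training} if $\Delta\vx_t^p$, $\Delta\vh_t^{p,j}$, and $\Delta f_t$ are $\bigO(1)$ for all routines and $t<T$, and \emph{stable} if it has both properties.
It is \emph{nontrivial} unless $f_t-f_0\to0$ in probability for all routines and $t\le T$.
\end{definition}

\begin{definition}[Faithfulness and feature learning]
A parameterization is \emph{faithful} if $\vh_t^{p,j}=\Theta(1)$ for all routines and $t\le T$, uniformly in $p$ and $j$.
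It \emph{learns features} if there are a routine and a step $t$ such that, for every $\lambda\in(0,1]$, both $\Delta\vx_t^p$ and all $\Delta\vh_t^{p,j}$ are $\Theta(1)$ at the positions of loop $\floor{\lambda N}$.
\end{definition}

\begin{definition}[Feature diversity]
For $\lambda,\sigma\in[0,1)$ and $p=\floor{\lambda(N-1)}L$, the loop increment and the rescaled depth increment are
\[
    D_{N,t}=\frac1{\sqrt n}\norm[\big]{\vx_t^{\floor{(\lambda+\varepsilon)N}L}-\vx_t^{\floor{\lambda N}L}},
    \qquad
    D_{L,t}=\frac N{\sqrt n}\norm[\big]{\vx_t^{p+\floor{(\sigma+\varepsilon)L}}-\vx_t^{p+\floor{\sigma L}}}.
\]
The exponent $\kappa_N$ is the supremum of those $\kappa\ge0$ with $D_{N,t}=\Omega(\varepsilon^{1-\kappa})$ for all routines, steps, and fractions.
The exponent $\kappa_L$ is defined from $D_{L,t}$ in the same way.
An increment that vanishes in the ordered limit is \emph{degenerate} and has no exponent.
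\end{definition}

\subsection{Classification of loop and loop-depth parameterizations}

The four claims below make up the main theorem.
They use the scales
\[
    \nu=N^{1-\alpha_N}L^{1/2-\alpha_L},\qquad
    s=N^{-\gamma_N}L^{-\gamma_L},\qquad
    \rho=N^{1-\alpha_N-\gamma_N}L^{1-\alpha_L-\gamma_L},
\]
which satisfy $cN\sqrt L=a\nu$ and $csP=a\rho$.
In the ordered limit, each scale tends to zero, equals one, or tends to infinity.
A bounded scale is therefore eventually at most one.

\begin{claim}\label{clm:init}
In both models, stability at initialization is equivalent to boundedness of $\nu$.
\end{claim}

\begin{claim}\label{clm:train}
In either model, let $\nu$ be bounded.
\begin{enumerate}[(i),nosep]
    \item Stability during training is equivalent to boundedness of both $s$ and $\rho$.
    \item If $k=1$, or if training is stable, nontriviality is equivalent to $\rho\not\to0$.
\end{enumerate}
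\end{claim}

\begin{table}[h]
\centering\small
\caption{\textbf{The classification in terms of exponents.} Pairs are compared lexicographically.}
\label{tab:phase}
\begin{tabular}{@{}lll@{}}
\toprule
Condition & Block model & Stack model\\
\midrule
$\nu$ bounded & $\alpha_N\ge1$ & $(\alpha_L,\alpha_N)\succeq(1/2,1)$\\
$s$ bounded & $\gamma_N\ge0$ & $(\gamma_L,\gamma_N)\succeq(0,0)$\\
$\rho$ bounded & $\alpha_N+\gamma_N\ge1$ & $(\alpha_L+\gamma_L,\alpha_N+\gamma_N)\succeq(1,1)$\\
$\rho\not\to0$ & $\alpha_N+\gamma_N\le1$ & $(\alpha_L+\gamma_L,\alpha_N+\gamma_N)\preceq(1,1)$\\
\bottomrule
\end{tabular}
\end{table}

By Table~\ref{tab:phase}, the block model is stable and nontrivial exactly at $(\alpha_N,\gamma_N)=(1,0)$.
The stack model is stable and nontrivial exactly when
\begin{equation}\label{eq:region}
    \gamma_N=1-\alpha_N,\qquad \gamma_L=1-\alpha_L,\qquad
    (1/2,1)\preceq(\alpha_L,\alpha_N)\preceq(1,1).
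\end{equation}
The other two claims describe the features.

\begin{claim}\label{clm:block}
At $(\alpha_N,\gamma_N)=(1,0)$, the block model is faithful and learns features for every $k$.
Every routine has $D_{N,t}=\Theta(\varepsilon)$, so $\kappa_N=0$.
\end{claim}

\begin{claim}[\LoopmuP]\label{clm:stack}
At $(\alpha_N,\alpha_L;\gamma_N,\gamma_L)=(1,\frac12;0,\frac12)$, the stack model is faithful and learns features.
Every routine has $D_{N,t}=\Theta(\varepsilon)$ and $D_{L,t}=\Theta(\sqrt\varepsilon)$, so $\kappa_N=0$ and $\kappa_L=1/2$, and both exponents are attained.
At every other point of the region~\eqref{eq:region}, the initial loop increment is degenerate.
\end{claim}

In the numbering of \citet{wang2026loop}, our Claim~\ref{clm:init} covers their Claims~1 and~4, and our Claim~\ref{clm:train} covers their Claims~2, $2'$, and~5.
Our Claim~\ref{clm:block} covers their Claims~3 and~$3'$, and our Claim~\ref{clm:stack} covers their Claim~6.
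All four claims also hold with mean subtraction in the branches (Remark~\ref{rem:mean}).

\paragraph{Proof roadmap.}
Appendix~\ref{app:tools} reduces the claims to norm estimates and proves the two Gaussian lemmas.
Appendix~\ref{app:phase} proves Claims~\ref{clm:init} and~\ref{clm:train} for both models at once.
Appendix~\ref{app:block} contains the damping argument and proves Claim~\ref{clm:block}.
Appendix~\ref{app:stack} deduces Claim~\ref{clm:stack} from the block model with $k=1$.

\section{Conclusion}

The scaling classification of looped linear networks can be proved without constructing their limiting dynamics.
One upper bound and the first gradient step give the phase diagram, damping gives nonvanishing of the features, and the stack inherits its behavior from one matrix.
Our scope is that of the theorem proved by \citet{wang2026loop}.
We do not address their conditional arguments for nonlinear activations and Adam.
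We also do not reprove the side results that lie outside the classification, such as their formulas for the limiting dynamics and their example showing that the hypothesis in Claim~\ref{clm:train}(ii) is needed when $k=2$.

\appendix
\numberwithin{equation}{section}

\section{Notation and Mathematical Tools}\label{app:tools}

\paragraph{Normalized dynamics.}
The symbol $\norm{\cdot}$ denotes the Euclidean norm and its operator norm.
We take $\zeta=1$ and put $u=U/\sqrt n$, $v=\sqrt nV$, $x_t^p=\vx_t^p/\sqrt n$, and $h_t^{p,j}=\vh_t^{p,j}/\sqrt n$.
Then $u$ and $v$ have law $\fN(0,I/n)$, and $f_t=\ip{v,x_t^P}$.
Let $B_t^l=W_t^{l,k}\cdots W_t^{l,1}$, and let $l(p)$ be the block at position $p$.
For $0\le p\le q\le P$, the \emph{propagator} is
\[
    \Pi_t(q,p)=(I+cB_t^{l(q)})\cdots(I+cB_t^{l(p+1)}),\qquad \Pi_t(p,p)=I.
\]
Thus $x_t^p=\Pi_t(p,0)u$, and the backward state is $y_t^p=\Pi_t(P,p)^\tp v$.
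Inside the block $l=l(p)$, the forward and backward passes are
\begin{equation}\label{eq:signals}
    h_t^{p,0}=x_t^{p-1},\quad h_t^{p,j}=W_t^{l,j}h_t^{p,j-1},\qquad
    b_t^{p,k}=y_t^p,\quad b_t^{p,j-1}=(W_t^{l,j})^\tp b_t^{p,j}.
\end{equation}
In particular, $y_t^{p-1}=y_t^p+c\,b_t^{p,0}$.
We call the vectors $x,y,h,b$ at steps $t\le T$ the \emph{signals}.
By the chain rule, \eqref{eq:sgd} becomes
\begin{equation}\label{eq:update}
    W_t^{l,j}=W_0^{l,j}+sK_t^{l,j},\qquad
    K_t^{l,j}=-\sum_{t'<t}d_{t'}J_{t'}^{l,j},\qquad
    J_t^{l,j}=\frac aN\sum_{p:\,l(p)=l}b_t^{p,j}(h_t^{p,j-1})^\tp .
\end{equation}

\paragraph{From norms to coordinates.}
For a fixed orthogonal $Q$, the map $(u,v,W_0)\mapsto(Qu,Qv,QW_0Q^\tp)$ preserves the law of the initialization.
It leaves the outputs and controls unchanged and multiplies every signal by $Q$.
Hence, if $z$ is a signal or a difference of signals, each coordinate of $\sqrt n\,z$ has the law of $\norm z\,g_n$, where $g_n/\sqrt n$ is a coordinate of an independent uniform unit vector.
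Since $g_n$ converges in law to $\fN(0,1)$, these coordinates are $\bigO(1)$ or $\Theta(1)$ exactly when $\norm z$ is.
It therefore suffices to estimate norms.

\paragraph{Conventions.}
We fix $\bar d>0$ and regard the controls in \eqref{eq:update} as arbitrary numbers in $[-\bar d,\bar d]$.
Unless stated otherwise, constants $C$ depend only on $a,k,T,\bar d$, and $N$ is larger than such a constant.
We write $O(\delta)$ for a scalar, vector, or matrix of norm at most $C\delta$.
A statement holds \emph{with high probability} (w.h.p.) if, at fixed $N$ and $L$, it holds on an event whose probability tends to one as $n\to\infty$.
Our events will not depend on the controls.
The estimates thus apply to the realized controls whenever these lie in $[-\bar d,\bar d]$, and by tightness the probability of the contrary is arbitrarily small for large $\bar d$.
So w.h.p.\ bounds $\norm z\le C$ and $\norm z\ge1/C$ give $\bigO(1)$ and $\Omega(1)$ for every routine.

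\paragraph{Perturbed products.}
Suppose that, in some submultiplicative norm, every product of consecutive matrices among $F_1,\dots,F_m$ has norm at most $\Lambda\ge1$.
If $\sum_i\norm{E_i}\le\delta$, then
\begin{equation}\label{eq:perturb}
    \norm{(F_m+E_m)\cdots(F_1+E_1)-F_m\cdots F_1}\le\Lambda(e^{\Lambda\delta}-1),
\end{equation}
because the terms with $i$ factors $E$ have total norm at most $\Lambda^{i+1}\delta^i/i!$.

\paragraph{Gaussian matrices.}
A \emph{Gaussian matrix} is an $n\times n$ matrix with independent $\fN(0,1/n)$ entries.
The first lemma supplies all our bounds on initial operator norms.

\begin{lemma}[Adapted sums]\label{lem:adapted}
Fix $m\ge1$ and $\Lambda>0$.
Let $G_1,\dots,G_m$ be independent Gaussian matrices, and let $A_i$ be an $n\times n$ matrix determined by $G_1,\dots,G_{i-1}$.
With high probability, $\max_i\norm{A_i}\le\Lambda$ implies $\norm{\sum_iG_iA_i}\le6\Lambda\sqrt m$.
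In particular, $\norm{G_1}\le6$ w.h.p.
\end{lemma}

\begin{proof}
Rescale so that $\Lambda=1$, replace $A_i$ by zero whenever $\norm{A_i}>1$, and put $S=\sum_iG_iA_i$.
For fixed unit vectors $x,y$, the term $\ip{y,G_iA_ix}$ is, given the earlier matrices, a centered Gaussian of variance at most $1/n$.
Hence $\EE e^{\lambda\ip{y,Sx}}\le e^{\lambda^2m/(2n)}$ for all $\lambda$, which gives $\PP(\ip{y,Sx}>3\sqrt m)\le e^{-9n/2}$.
The unit sphere has a $1/4$-net of at most $9^n$ points, and $\norm S\le2\max\ip{y,Sx}$, with the maximum over pairs from that net \citep[Sections~4.2 and~4.4]{vershynin2018high}.
A union bound finishes the proof, since $81<e^{9/2}$.
\end{proof}

The second lemma describes the vectors that can be reached from $u$ and $v$.
A \emph{letter} $M$ is a symbol for one of the initial matrices or its transpose.
A \emph{word} $w$ is a string of $|w|$ letters followed by a root, which is $u$ or $v$.
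Set $e_u=u$, $e_v=v$, and
\begin{equation}\label{eq:words}
    e_{Mw}=\begin{cases}
        Me_w-e_{w'}&\text{if }w=M^\tp w',\\
        Me_w&\text{if $w$ does not begin with $M^\tp$.}
    \end{cases}
\end{equation}
Let $\fV_m=\operatorname{span}\{e_w:|w|\le m\}$ and $\fV_{-1}=\{0\}$.
Every letter maps $\fV_{m-1}$ into $\fV_m$.
By \eqref{eq:update}, the ranges of $K_t^{l,j}$ and its transpose lie in the span of earlier signals.
Each matrix--vector product in \eqref{eq:signals} therefore raises the largest level in use by at most one, and so, whatever the controls,
\begin{equation}\label{eq:finite}
    \text{all signals lie in }\fV_{m_0},\qquad m_0=2k(T+1)P.
\end{equation}

\begin{lemma}[Word basis]\label{lem:words}
For fixed words $w,w'$, we have $\ip{e_w,e_{w'}}=\mathbf 1_{w=w'}+\oP$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $\fF_m$ be generated by the vectors $e_w$ with $|w|\le m$, and let $Q_m$ project orthogonally onto $\fV_{m-1}^\perp$.
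Given $\fF_m$, the compressions $Q_mWQ_m$ of the initial matrices have the joint law of $Q_m\widetilde WQ_m$, where the $\widetilde W$ are fresh independent Gaussian matrices.
This is clear for $m=0$.
For the inductive step, note that $\fF_m$ determines each $W$ and $W^\tp$ on $\fV_{m-1}$, and that $\fF_{m+1}$ adds exactly their values on $\fV_m$.
In an $\fF_m$-measurable orthonormal basis adapted to $\fV_{m-1}\subset\fV_m$, this reveals some rows and columns of a block with independent entries and leaves the complementary block untouched.

We now induct on the length of the words, starting from the law of large numbers for $u$ and $v$.
Assume the lemma up to length $m$, and let $|w|=m$.
For $|w'|<m$, \eqref{eq:words} gives
\[
    \ip{Me_w,e_{w'}}=\ip{e_w,M^\tp e_{w'}}=\mathbf 1_{w=M^\tp w'}+\oP.
\]
Up to $\oP$ in norm, the term subtracted in \eqref{eq:words} is thus the projection of $Me_w$ onto $\fV_{m-1}$.
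Since also $Q_me_w=e_w+\oP$, we get $e_{Mw}=Q_mMQ_me_w+\oP$, and here we may replace each $M$ by its fresh copy $\widetilde M$.
For fixed bounded vectors $x,y$, direct computation gives
\[
    \EE\ip{x,\widetilde My}=0,\qquad
    \EE\ip{\widetilde Mx,\widetilde M'y}=\mathbf 1_{M=M'}\ip{x,y}+O(1/n),
\]
and both inner products have variance $O(1/n)$.
The first estimate shows that $Q_m\widetilde MQ_me_w=\widetilde Me_w+\oP$ and that this vector is asymptotically orthogonal to $\fV_m$.
The second shows that these vectors are asymptotically orthonormal.
\end{proof}

A \emph{monomial} is a formal product, possibly empty, of untransposed initial matrices.
For a monomial $A$, the vectors $Au$ and $A^\tp v$ are among the $e_w$, since no subtraction occurs in \eqref{eq:words}.
Any product of letters applied to $u$ is a fixed combination of vectors $e_w$ with root $u$.
Lemma~\ref{lem:words} therefore gives, in probability,
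\begin{equation}\label{eq:monomials}
    \ip{Au,A'u}\to\mathbf 1_{A=A'},\qquad
    \ip{A^\tp v,(A')^\tp v}\to\mathbf 1_{A=A'},\qquad
    \ip{v,M_1\cdots M_iu}\to0.
\end{equation}
From now on we work on the event that $\norm u,\norm v\in[1/2,2]$ and that every initial matrix has norm at most $6$.

\section{Proofs of Stability and Nontriviality}\label{app:phase}

\subsection{SGD training dynamics}

We first bound the initial propagators and then treat training as a perturbation of bounded total size.

\begin{lemma}[Initial propagators]\label{lem:init}
If $\nu\le1$, then w.h.p.\ $\Pi_0(q,p)=I+O(\nu)$ for all $p\le q$.
In the stack model, the propagators with $0\le p\le q\le L$ also satisfy
\[
    \Pi_0(q,p)=I+O(\nu/N),\qquad
    \Pi_0(q,p)=I+c\sum_{p<l\le q}W_0^l+O(\nu^2/N^2).
\]
\end{lemma}

\begin{proof}
In the block model, $\norm{\Pi_0(q,p)-I}\le(1+6^kc)^N-1\le e^{6^ka\nu}-1$.
In the stack model, put $\beta=c\sqrt L=a\nu/N$, which is at most $1/12$ for large $N$.
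For $p\le q\le L$,
\[
    \Pi_0(q,p)-I=c\sum_{p<l\le q}W_0^l\,\Pi_0(l-1,p).
\]
If the propagators on the right have norm at most $2$, Lemma~\ref{lem:adapted} bounds the left side by $12\beta\le1$.
By induction on $q$, this bound holds w.h.p.\ for all of the finitely many pairs $p\le q\le L$.
Applying Lemma~\ref{lem:adapted} again, now to the matrices $\Pi_0(l-1,p)-I$, bounds the second-order remainder by $72\beta^2$.
An arbitrary propagator is a product of at most $N$ of these, so it lies within $(1+12\beta)^N-1\le e^{12a\nu}-1$ of $I$.
\end{proof}

The next lemma is deterministic, and we will use it with two different norms.
Let $\norm\cdot_*$ be a norm on $\RR^n$ with $\norm z_*\ge\norm z$.
For a matrix $A$, let $\norm A_*$ be the larger of the induced norms of $A$ and $A^\tp$.
This matrix norm is submultiplicative, and $\norm{yx^\tp}_*\le\norm y_*\norm x_*$.

\begin{lemma}[Training bounds]\label{lem:bounds}
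Suppose that $\rho\le1$, and that $k=1$ or $s\le1$.
Suppose that $u$, $v$, the initial matrices, and the initial propagators have $*$-norm at most $\Lambda$.
Then, for all $t\le T$,
\[
    \norm{K_t^{l,j}}_*\le C_\Lambda,\qquad \norm{\Pi_t(q,p)-\Pi_0(q,p)}_*\le C_\Lambda\,\rho,
\]
where $C_\Lambda$ depends only on $\Lambda,a,k,T,\bar d$.
If $s\le1$, all trained matrices and all signals have $*$-norm at most $C_\Lambda$.
\end{lemma}

\begin{proof}
We induct on $t$, starting from $K_0=0$ and enlarging $C_\Lambda$ as needed.
A bound on $K_t$ gives $\norm{B_t^l-B_0^l}_*\le C_\Lambda s$.
This is immediate for $k=1$, and for $s\le1$ it follows by expanding the product of $k$ factors.
The $P$ residual maps are thus perturbed by a total of at most $C_\Lambda csP=C_\Lambda a\rho$, and \eqref{eq:perturb} gives the propagator bound.
Hence $x_t^p$ and $y_t^p$ are bounded.
If $s\le1$, the matrices $W_t^{l,j}$ are bounded too, and so are all signals in \eqref{eq:signals}.
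If $k=1$, only $x_t$ and $y_t$ occur in $J_t$.
In both cases \eqref{eq:update} bounds $J_t$, and therefore $K_{t+1}$.
\end{proof}

By Lemma~\ref{lem:init}, the hypothesis on the initialization holds w.h.p.\ for the Euclidean norm whenever $\nu\le1$.

\begin{remark}[Tightness of the controls]\label{rem:controls}
In this situation, a bound on $d_0,\dots,d_{t-1}$ gives a bound on $f_t$.
If $\nabla\ell_t$ is locally bounded, this in turn bounds $d_t$.
The realized controls are then bounded by a constant w.h.p.
\end{remark}

\paragraph{First-step response.}
The \emph{test routine} takes one step with the single input $1$ and the loss $\ell_0(f)=f$, so that $d_0=\eta$.
It supplies every lower bound on updates that we need.

\begin{lemma}\label{lem:first}
For the test routine and arbitrary exponents, w.h.p.\ and for all $p,j\ge1$,
\[
    |\ip{v,\Delta x_0^p}|\ge\tfrac12\eta a^2\rho\,\frac pP,\qquad
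    \norm{\Delta h_0^{p,j}}\ge\tfrac12\eta as.
\]
\end{lemma}

\begin{proof}
Since $c>0$, each $J_0^{l,j}$ is a combination of matrices $(A^\tp v)(A'u)^\tp$, with monomials $A,A'$ and deterministic nonnegative coefficients.
Choosing the identity in every residual map gives its \emph{leading term}
\[
    a\,\bigl((W_0^{l,k}\cdots W_0^{l,j+1})^\tp v\bigr)\bigl(W_0^{l,j-1}\cdots W_0^{l,1}u\bigr)^\tp .
\]
A forward signal $z_t$ is a polynomial in the matrices $W_t$, with nonnegative coefficients, applied to $u$.
Substitute $W_1=W_0-\eta sJ_0$ and expand $\Delta z_0$ into finitely many terms.
A term with two or more factors $J_0$ contains a scalar factor $(A'u)^\tp A''A^\tp v$, so it is $\oP$ by the last limit in \eqref{eq:monomials}.
Now pair a term with one factor $J_0$ against $A_0^\tp v$, where $A_0$ is a monomial.
The result is $-\eta s$ times a nonnegative coefficient times
\[
    \ip{A_0^\tp v,\,A_1(A^\tp v)(A'u)^\tp A_2u}
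    =\ip{(A_0A_1)^\tp v,A^\tp v}\,\ip{A'u,A_2u},
\]
which tends to $0$ or $1$.
These terms cannot cancel, so any selection of them gives a lower bound on the limit of $|\ip{A_0^\tp v,\Delta z_0}|$.

For $z=x^p$, take $A_0=I$.
In each of the $p$ terms $cB^{l(q)}u$ with $1\le q\le p$, replace the leftmost matrix by the leading term of its update.
This contributes $\eta s\cdot pca=\eta a^2\rho p/P$.
For $z=h^{p,j}$, take $l=l(p)$ and $A_0=W_0^{l,k}\cdots W_0^{l,j+1}$.
In the term $W^{l,j}\cdots W^{l,1}u$, again replace the leftmost matrix by the leading term of its update.
This contributes $\eta sa$, and $\norm{A_0^\tp v}\to1$.
\end{proof}

\subsection{Classification of the exponents}

\begin{proof}[Proof of Claim~\ref{clm:init}]
If $\nu$ is bounded, Lemma~\ref{lem:init} bounds the initial states, and hence the preactivations and the output.
Conversely, expand $x_0^P$ in monomials.
Each of the $L$ vectors $B_0^lu$ has coefficient $Nc$, so \eqref{eq:monomials} gives $\norm{x_0^P}^2\ge LN^2c^2-\oP=a^2\nu^2-\oP$.
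Thus $\vx_0^P$ is not $\bigO(1)$ when $\nu\to\infty$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:train}]
If $s$ and $\rho$ are bounded, Lemma~\ref{lem:bounds} bounds all signals, and hence their changes and the change in the output.
For the test routine, Lemma~\ref{lem:first} gives $\norm{\Delta h_0^{1,1}}\ge\eta as/2$ and $|\Delta f_0|\ge\eta a^2\rho/2$, so both scales must be bounded.
This proves (i), and it shows that $\rho\not\to0$ implies nontriviality.
Finally, let $\rho\to0$.
Under the hypothesis of (ii), either $k=1$ or $s$ is bounded, so Lemma~\ref{lem:bounds} gives $f_t-f_0=O(\rho)$ for every routine.
\end{proof}

\section{Proofs of the Feature Properties for One Block}\label{app:block}

Here $L=1$ and $(\alpha_N,\gamma_N)=(1,0)$.
Thus positions are loops, $c=a/N$, and $\nu=s=\rho=1$.

\subsection{Nonvanishing of the trained branch}

Given $\tau\ge1$, assign a number $\omega_M$ to each letter:
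\[
    \omega_{W^1}=-\tau,\qquad \omega_{W^j}=1\quad(2\le j\le k),\qquad \omega_{(W^j)^\tp}=0\quad(1\le j\le k).
\]
We construct a functional under which each letter acts on the signals as its number, up to an error of at most one.

\begin{lemma}[Test functional]\label{lem:functional}
For each $\tau\ge1$, there is a constant $C_\tau$, depending only on $\tau,a,k,T,\bar d$, with the following property.
With high probability, some linear functional $\Phi$ on $\RR^n$ satisfies $\norm\Phi\le C_\tau$, $\Phi(u)=1$, $\Phi(v)=0$, and
\begin{equation}\label{eq:eigen}
    |\Phi(Mz)-\omega_M\Phi(z)|\le1\qquad\text{for every letter $M$ and every signal $z$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $m\ge1$ be chosen below.
By Lemma~\ref{lem:words}, w.h.p.\ the Gram matrix of $\{e_w:|w|\le m\}$ has all eigenvalues at least $1/4$, so these vectors form a basis of $\fV_m$.
Put $\Phi=0$ on $\fV_m^\perp$, $\Phi(u)=1$, and $\Phi(v)=0$.
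For $|w|<m$, set $\Phi(e_{Mw})=\omega_M\Phi(e_w)-\Phi(e_{w'})$, where the last term is present only if $w=M^\tp w'$.
By \eqref{eq:words}, the functional $z\mapsto\Phi(Mz)-\omega_M\Phi(z)$ vanishes on $\fV_{m-1}$.
Induction gives $|\Phi(e_w)|\le(2\tau)^{|w|}$, and there are at most $4(2k)^m$ basis vectors, so $\norm\Phi\le4(4k\tau)^m$.
Consequently, for every $z\in\RR^n$,
\begin{equation}\label{eq:defect}
    |\Phi(Mz)-\omega_M\Phi(z)|\le4(6+\tau)(4k\tau)^m\dist(z,\fV_{m-1}).
\end{equation}

It remains to show that the signals lie close to $\fV_{m-1}$.
Put $R=8k\tau$ and
\[
    \norm z_*=\max_{0\le i\le m}R^i\dist(z,\fV_{i-1}).
\]
The term $i=0$ shows that $\norm z_*\ge\norm z$, and $\norm u_*,\norm v_*\le2$.
Since $M\fV_{i-1}\subset\fV_i$, we have $\dist(Mz,\fV_i)\le6\dist(z,\fV_{i-1})$, and so $\norm M_*\le6R$.
The initial propagators $(I+aB_0/N)^r$ therefore have $*$-norm at most $\exp(a(6R)^k)$.
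None of these bounds involves $m$.
Lemma~\ref{lem:bounds} thus gives a constant $C_R$, independent of $m$, $n$, and $N$, such that $\dist(z,\fV_{m-1})\le C_RR^{-m}$ for every signal $z$.
The right side of \eqref{eq:defect} is then at most $4(6+\tau)C_R2^{-m}$, and we choose $m$ to make this at most one.
\end{proof}

The negative sign of $\omega_{W^1}$ now makes the tested forward pass contract.

\begin{proposition}\label{pro:nonvanishing}
With high probability, $\norm{B_tu}\ge1/C$ for all $t\le T$.
\end{proposition}

\begin{proof}
Let $\tau\ge1$ and $N\ge a\tau$, and take $\Phi$ from Lemma~\ref{lem:functional}.
\emph{All implied constants in this proof are independent of $\tau$.}
We show by induction on $t$ that
\begin{equation}\label{eq:average}
    \frac1N\sum_{r=1}^N\Bigl(|\Phi(h_t^{r,j})|+|\Phi(b_t^{r,j})|\Bigr)=O(1)\qquad(0\le j\le k).
\end{equation}
Assume this at all steps before $t$, which is vacuous for $t=0$.
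By \eqref{eq:update},
\[
    \Phi(K_t^jz)=-\sum_{t'<t}\frac{ad_{t'}}N\sum_{r=1}^N\Phi(b_{t'}^{r,j})\,\ip{h_{t'}^{r,j-1},z}.
\]
For a signal $z$ this is $O(1)$, since all signals have Euclidean norm $O(1)$.
Exchanging $b$ and $h$ gives the same bound for $(K_t^j)^\tp$.
With \eqref{eq:eigen}, we obtain for every signal $z$
\begin{equation}\label{eq:trained-eigen}
    \Phi(W_t^jz)=\omega_{W^j}\Phi(z)+O(1),\qquad \Phi((W_t^j)^\tp z)=O(1).
\end{equation}

In the backward pass, \eqref{eq:trained-eigen} gives $\Phi(b_t^{r,j})=O(1)$ for $j<k$.
The case $j=k$ follows from $b_t^{r,k}=v+c\sum_{r'>r}b_t^{r',0}$.

In the forward pass, \eqref{eq:trained-eigen} gives
\begin{equation}\label{eq:forward}
    \Phi(h_t^{r,j})=-\tau\,\Phi(x_t^{r-1})+O(1)\qquad(1\le j\le k).
\end{equation}
Hence $\Phi(x_t^r)=(1-c\tau)\Phi(x_t^{r-1})+O(c)$, where $\Phi(x_t^0)=1$ and $0<c\tau\le1$.
Summing geometric series, we find
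\[
    |\Phi(x_t^r)|\le(1-c\tau)^r+O(1/\tau),\qquad
    \frac1N\sum_{r=0}^{N-1}\tau\,|\Phi(x_t^r)|\le\frac1a+O(1).
\]
Together with \eqref{eq:forward} and $h_t^{r,0}=x_t^{r-1}$, this proves \eqref{eq:average} at step $t$.

Thus \eqref{eq:forward} holds at every step.
At $r=1$ and $j=k$ it reads $\Phi(B_tu)=-\tau+O(1)$.
Fix $\tau$ so large that $|\Phi(B_tu)|\ge1$.
This choice depends only on $a,k,T,\bar d$, and it gives $\norm{B_tu}\ge1/C_\tau$.
\end{proof}

\subsection{Features at the critical point}

\begin{proof}[Proof of Claim~\ref{clm:block}]
Put $F=I+aB_t/N$.
Since $B_t=O(1)$ and $N$ is large, $F$ is invertible and $F^{-r}=O(1)$ for $0\le r\le N$.
Now $x_t^r=F^ru$, and $B_tx_t^r=F^rB_tu$ because $B_t$ commutes with $F$.
Proposition~\ref{pro:nonvanishing} and Lemma~\ref{lem:bounds} therefore give, w.h.p.,
\begin{equation}\label{eq:two-sided}
    1/C\le\norm{x_t^r}\le C,\qquad 1/C\le\norm{B_tx_t^r}\le C\qquad(0\le r\le N).
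\end{equation}
The vector $B_tx_t^{r-1}$ is the image of $h_t^{r,j}$ under the bounded matrix $W_t^k\cdots W_t^{j+1}$.
So every preactivation is bounded below as well as above, which is faithfulness.
Feature learning follows from Lemma~\ref{lem:first} at $p=\floor{\lambda N}$, with the upper bounds of Lemma~\ref{lem:bounds}.
Finally, the binomial expansion gives
\begin{equation}\label{eq:loop-increment}
    x_t^{r+i}-x_t^r=(F^i-I)x_t^r=\frac{ai}NB_tx_t^r+O(i^2/N^2).
\end{equation}
Letting $i/N\to\varepsilon$ and using \eqref{eq:two-sided}, we obtain $D_{N,t}=\Theta(\varepsilon)$.
\end{proof}

\section{Proofs of the Feature Properties for a Stack}\label{app:stack}

Here $k=1$ and the exponents are those of \LoopmuP.
Thus $c=a/(N\sqrt L)$, $\nu=\rho=1$, and $s=L^{-1/2}$.

\subsection{Reduction to one shared matrix}

For an interval $\fI$ of layers, put $S_t^\fI=L^{-1/2}\sum_{l\in\fI}W_t^l$, and write $S_t$ when $\fI$ contains all layers.
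The matrix $S_0$ is Gaussian.
We compare the stack with the block model of Appendix~\ref{app:block} that has $k=1$, the initial matrix $\widehat W_0=S_0$, and the same $u$, $v$, and controls.
Hats mark the quantities of this model.
Our estimates apply to it because they hold for all bounded controls simultaneously.

\begin{lemma}[Comparison]\label{lem:comparison}
With high probability, for all $t\le T$,
\begin{align}
    \Pi_t(q,p)&=I+\frac aNS_t^{(p,q]}+O(N^{-2})&&(0\le p\le q\le L),\label{eq:segment}\\
    x_t^p&=\widehat x_t^{\,r}+O(N^{-1})&&(|p-rL|\le L).\label{eq:comparison}
\end{align}
\end{lemma}

\begin{proof}
For $p\le q\le L$, telescoping gives
\[
    \Pi_t(q,p)-\Pi_0(q,p)=\frac a{NL}\sum_{p<l\le q}\Pi_t(q,l)\,K_t^l\,\Pi_0(l-1,p).
\]
The right side is $O(1/N)$ by Lemma~\ref{lem:bounds}.
With Lemma~\ref{lem:init}, this shows that every propagator within one loop is $I+O(1/N)$.
We may therefore replace both propagators in the sum by $I$ at a total cost of $O(N^{-2})$.
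Adding the expansion of $\Pi_0$ from Lemma~\ref{lem:init} proves \eqref{eq:segment}.

Next we show by induction that $S_t=\widehat W_t+O(1/N)$, which is exact for $t=0$.
If it holds at step $t$, then \eqref{eq:segment} gives $\Pi_t(L,0)=I+a\widehat W_t/N+O(N^{-2})$.
By \eqref{eq:perturb}, the first $N$ powers of the two loop maps differ by $O(1/N)$.
Since propagators within one loop are $I+O(1/N)$, this proves \eqref{eq:comparison} at step $t$, and its transpose proves the same estimate for the backward states.
Hence $J_t^l=\widehat J_t+O(1/N)$ for every $l$, and
\[
    S_{t+1}=S_t-\frac{d_t}L\sum_{l=1}^LJ_t^l=\widehat W_t-d_t\widehat J_t+O(1/N)=\widehat W_{t+1}+O(1/N).\qedhere
\]
\end{proof}

The comparison model depends on the initial layers only through their sum and through the controls.
The classical Gaussian bridge decomposition separates that sum from the rest.

\begin{lemma}[Partial sums]\label{lem:bridge}
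With high probability, for all $t\le T$, every interval $\fI$ with $\theta=|\fI|/L\in(0,1)$, and every $z$ in the span of the signals of the comparison model,
\[
    S_t^\fI=\sqrt\theta\,G^\fI+O(\theta),\qquad
    \tfrac12\norm z\le\norm{G^\fI z}\le6\norm z,
\]
where the matrix $G^\fI$ does not depend on $t$.
\end{lemma}

\begin{proof}
Set $G^\fI=(S_0^\fI-\theta S_0)/\sqrt{\theta(1-\theta)}$.
Computing covariances entry by entry shows that $G^\fI$ is a Gaussian matrix independent of $(S_0,u,v)$.
With high probability, $S_0$ and all $G^\fI$ have norm at most $6$.
Since $S_t^\fI-S_0^\fI=L^{-1}\sum_{l\in\fI}K_t^l=O(\theta)$, the expansion follows.
By \eqref{eq:finite}, the comparison signals lie in a subspace that is determined by $(S_0,u,v)$ alone and whose dimension is bounded independently of $n$.
The matrix $G^\fI$ sends an orthonormal basis of this subspace to independent $\fN(0,I/n)$ vectors.
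Their Gram matrix tends to the identity, which gives the lower bound.
\end{proof}

\subsection{Features under \texorpdfstring{\LoopmuP}{Loop-muP}}

\begin{proof}[Proof of Claim~\ref{clm:stack}]
Let $p$ be the position of layer $l$ in loop $r$.
Lemma~\ref{lem:bridge} with $\fI=\{l\}$ gives $W_t^l=G^{\{l\}}+O(L^{-1/2})$.
By \eqref{eq:comparison},
\[
    h_t^p=G^{\{l\}}\widehat x_t^{\,r}+O(L^{-1/2}+N^{-1}),\qquad
    \Delta h_0^p=G^{\{l\}}\Delta\widehat x_0^{\,r}+O(L^{-1/2}+N^{-1}),
\]
and $\Delta x_0^p=\Delta\widehat x_0^{\,r}+O(1/N)$.
The matrix $G^{\{l\}}$ preserves the norms of the hatted vectors up to constant factors.
Faithfulness therefore follows from \eqref{eq:two-sided}, and feature learning from Lemma~\ref{lem:first}, both applied to the comparison model.

By \eqref{eq:comparison}, the loop increments of the two models differ by $O(1/N)$.
So \eqref{eq:two-sided} and \eqref{eq:loop-increment} give $D_{N,t}=\Theta(\varepsilon)$.
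For the depth increment over an interval $\fI$ in loop $r$, we combine \eqref{eq:segment}, \eqref{eq:comparison}, and Lemma~\ref{lem:bridge} to get
\[
    D_{L,t}=a\sqrt\theta\,\norm{G^\fI\widehat x_t^{\,r}}+O(\theta+N^{-1}),\qquad \theta=|\fI|/L.
\]
The norm on the right lies between $1/C$ and $C$, and $\theta\to\varepsilon$ as $L\to\infty$.
Hence $D_{L,t}=\Theta(\sqrt\varepsilon)$.

At any other point of the region~\eqref{eq:region}, we have $(\alpha_L,\alpha_N)\succ(1/2,1)$, and so $\nu\to0$.
Lemma~\ref{lem:init} then gives $x_0^p=u+O(\nu)$ at all positions, and the initial loop increment vanishes.
\end{proof}

\begin{remark}[Mean subtraction]\label{rem:mean}
\citet{wang2026loop} also show that the linear classification is unchanged if the coordinate mean is subtracted after each matrix in a branch.
We recover this as follows.
Let $\bar e=(1,\dots,1)/\sqrt n$.
The law of the space $\fV_{m_0}$ in \eqref{eq:finite} is rotation invariant, so the projection of $\bar e$ onto it has expected squared norm $\EE\dim\fV_{m_0}/n\to0$.
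At fixed $N$ and $L$, subtracting the mean of an uncentered signal thus changes it by $\oP$ in norm, uniformly in the bounded controls.
By induction over the finitely many operations, the centered and uncentered runs with the same controls differ by $\oP$, and all norm estimates carry over.
For coordinates, we use the rotations that fix $\bar e$.
The part of a centered signal $z$ in $\bar e^\perp$ has a uniform direction there, while the remaining part adds $\ip{\bar e,z}=\oP$ to each coordinate of $\sqrt n\,z$.
The same holds for differences of signals.
\end{remark}

\end{document}
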